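\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\off}{\mathrm{off}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Var}{Var}

\title{Asymptotically Tight Confidence Bounds for the Realized Error of Kernel Ridge Regression under Symmetric Noise}
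\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence bound for the error of a single fit should hold its stated level and stay close to that error. For kernel ridge regression under symmetric noise, the Gaussian refit of Ni and Huo holds its level up to a remainder that need not vanish. Under sub-Gaussian noise it is within a bounded factor of the error.

We give explicit upper and lower bounds that hold their level with no remainder, for every sample size, design and vector of noise magnitudes. Under eigendecay $j^{-2s}$, both bounds equal the realized error times $1+O_P(n^{-2s/((2s+1)(4s+1))})$. This holds under the assumptions of Ni and Huo. If the leverages are bounded below, it also holds for every nondegenerate i.i.d.\ symmetric noise law, with no moment condition. The rate is optimal, and so is its constant: under Gaussian noise, the tuned upper bound asymptotically attains the smallest worst-case median excess of any valid bound, including bounds that know the noise law. At a logarithmic cost in the excess, the bounds hold along the whole regularization path, so the penalty may be chosen from the same data.
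\end{abstract}

\noindent\textit{Keywords:} heavy tails; kernel ridge regression; loss estimation; Rademacher chaos; sharp constant; upper confidence bound

\section{Introduction}

Kernel ridge regression turns one data set into one fitted function. Its risk describes an average over data sets that were not observed, and under heavy tails that average may be infinite. The user of the fit needs to know the error made on the data at hand.

We study this question in the fixed-design model
\begin{equation}
y_i=f^*(x_i)+w_i,\qquad i=1,\dots,n,
\label{eq:model}
\end{equation}
where $f^*$ lies in a known ball of a reproducing kernel Hilbert space and the noise has independent fair signs and arbitrary magnitudes $|w|$. The realized error of a fit $\widehat f$ is
\[
\Err(\widehat f):=\frac1n\sum_{i=1}^n\bigl(\widehat f(x_i)-f^*(x_i)\bigr)^2 .
\]
We want a statistic $\widehat U_\alpha$ that is at least $\Err(\widehat f)$ with probability $1-\alpha$, and whose \emph{excess} $\widehat U_\alpha-\Err(\widehat f)$ is as small as possible.

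Ni and Huo (2026) construct such a statistic from $L$ refits on responses with Gaussian perturbations. Their two main guarantees are
\begin{equation}
\Pr\bigl(\Err(\widehat f)>\widehat U^{\rm NH}_\alpha\,\big|\,|w|\bigr)\le\alpha+C_\alpha(\delta+\delta_N)+\frac{C}{\sqrt L},
\qquad
\frac{\widehat U^{\rm NH}_\alpha}{\Err(\widehat f)}=O_P(1).
\label{eq:nh}
\end{equation}
The unobservable quantities $\delta$ and $\delta_N$ measure how concentrated the smoothed noise is. The first inequality is vacuous when a few coordinates dominate, which is typical of heavy tails. The second statement assumes eigendecay $j^{-2s}$, sub-Gaussian noise, bounded leverage and a lower bound on the noise energy. Both require a penalty fixed in advance.

We replace \eqref{eq:nh} by
\begin{equation}
\Pr\bigl(\Err(\widehat f)>\widehat U_\alpha\,\big|\,|w|\bigr)\le\alpha,
\qquad
\frac{\widehat U_\alpha}{\Err(\widehat f)}=1+O_P\Bigl(n^{-\frac{2s}{(2s+1)(4s+1)}}\Bigr),
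\label{eq:new}
\end{equation}
under weaker assumptions. The Gaussian refit bounds the noise and the bias of the fit separately by worst-case quantities, and so loses a constant factor. We estimate the realized error itself and bound only the error of that estimate. The estimate is the training loss minus a weighted sum of squared pilot residuals, with weights chosen so that every term $w_i^2$ cancels exactly. What remains is a small bias and a centred polynomial of degree two in the signs, which can be controlled at any magnitudes.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item \textbf{Validity without a remainder.} The upper and lower bounds hold their level conditionally on $|w|$, for every $n$ and every symmetric linear smoother with spectrum in $[0,1]$ (Theorem~\ref{thm:valid}).
\item \textbf{Ratio tending to one.} A finite-sample inequality, valid for every bounded kernel and design, controls the distance from both bounds to the realized error (Theorem~\ref{thm:acc}). It yields the second part of \eqref{eq:new}, including for noise with no moments (Theorem~\ref{thm:rate}, Corollary~\ref{cor:iid}).
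\item \textbf{The optimal excess, with its constant.} We determine the smallest worst-case median excess attainable under Gaussian noise of known variance. Our bound attains it without knowing the variance, and stays valid under all symmetric noise (Theorem~\ref{thm:const}, Proposition~\ref{prop:adapt}).
\item \textbf{Data-dependent penalties.} A simultaneous version covers every penalty at once, and hence cross-validated and norm-constrained fits (Theorem~\ref{thm:path}).
\end{enumerate}

Like the guarantees in \eqref{eq:nh}, ours need a known bound on the norm of $f^*$. Here that bound affects only the lower-order term. The paper is theoretical and makes no claim about numerical performance at moderate $n$.

\section{Setup}

Let $\HH$ be the space with kernel $k$. Let $K=(k(x_i,x_j))_{ij}$, and let $\mu_1\ge\dots\ge\mu_n\ge0$ be the eigenvalues of $K/n$, with orthonormal eigenvectors $\phi_1,\dots,\phi_n$. Put $\theta:=(f^*(x_i))_{i\le n}$, so that \eqref{eq:model} reads $y=\theta+w$. The next two assumptions are those of Ni and Huo (2026), and they are in force throughout.

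\begin{assumption}[Target and kernel]\label{as:model}
Constants $B,\kappa>0$ are known such that $\norm{f^*}_\HH\le B$ and $k(x,x)\le\kappa^2$ for all $x$.
\end{assumption}

\begin{assumption}[Symmetric noise]\label{as:noise}
We have $w_i=\varepsilon_i|w_i|$, where $\varepsilon$ is uniform on $\{-1,1\}^n$ and independent of $|w|=(|w_i|)_{i\le n}$.
\end{assumption}

The vectors allowed by Assumption~\ref{as:model} are exactly $\theta=K^{1/2}g$ with $\norm g\le B$. They satisfy $\norm\theta_\infty\le\kappa B$.

We write $\norm\cdot$ for the Euclidean norm, $\norm\cdot_n:=\norm\cdot/\sqrt n$, and $\circ$ for the entrywise product. For a matrix $Z$, the Frobenius norm, operator norm and largest Euclidean row norm are $\norm Z_F$, $\norm Z_\op$ and $\norm Z_{2,\infty}$. Its diagonal is the vector $\diag Z$, and $Z_\off$ is $Z$ with the diagonal set to zero. For a vector $x$, $\Diag(x)$ is the corresponding diagonal matrix, and
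\[
Z[x]:=\Diag(x)\,Z\,\Diag(x).
\]
Both $\norm{Z[x]}_F$ and $\norm{Z[x]}_\op$ are nondecreasing functions of $(|x_i|)_{i\le n}$. The standard normal distribution function is $\Phi$, and $z_p:=\Phi^{-1}(p)$.

\paragraph{The estimators.}
Kernel ridge regression has fitted values $H_\lambda y$, where $H_\lambda:=K(K+n\lambda I)^{-1}$. Our construction applies to any fit $\widehat f=Hy$ with $H$ a fixed symmetric matrix and $0\preceq H\preceq I$. Its error is $\Err(\widehat f)=\norm{Hy-\theta}_n^2$.

\section{The calibrated loss estimate}

We first show that both losses in \eqref{eq:nh} belong to the Gaussian refit itself (\S\ref{sec:nh}). We then define the estimate (\S\ref{sec:est}) and its margin (\S\ref{sec:cal}).

\subsection{The Gaussian refit of Ni and Huo}\label{sec:nh}

Their certified bound is $\widehat U_\alpha^{\rm NH}=(q+\frac12B\sqrt\lambda)^2$. Here $q$ is a simulated $(1-\alpha)$-quantile of $\norm{H_\lambda(\xi\circ e)}_n$, with $\xi\sim\mathcal N(0,I)$ and envelope
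$e_i=|y_i-\widehat f(x_i)|+(\norm{\widehat f}_\HH+B)\sqrt{k(x_i,x_i)}$.

\begin{remark}[Two obstructions]\upshape
First, the remainder in the level cannot be deleted. Take $n=4$, $k\equiv1$, $f^*=0$, $|w_i|=1$, $B=\lambda^{-2}$ and $\alpha=0.05$. As $\lambda,L\to\infty$, each $e_i\to1$, and $(1+\lambda)(\widehat U_\alpha^{\rm NH})^{1/2}\to z_{0.975}/2<1$ in probability. When the four signs agree, $(1+\lambda)\Err(\widehat f)^{1/2}=1$. The miscoverage therefore tends to $1/8$.

Second, the excess is of the order of the error. At $f^*=0$, on the event $q\ge\norm{H_\lambda w}_n$ from which their coverage is derived, the excess is at least $B^2\lambda/4$. At the minimax penalty, this is of the order of the minimax risk.
\end{remark}

\subsection{Cancelling the squared noise}\label{sec:est}

Fix a threshold $t\ge\kappa^2$. Define a pilot smoother, a residual operator and pilot residuals by
\begin{equation}
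P=P_t:=\sum_{j:\,n\mu_j>t}\Bigl(1-\frac{t}{n\mu_j}\Bigr)\phi_j\phi_j^\top,
\qquad Q:=(I-P)^{1/2},\qquad r:=Qy .
\label{eq:pilot}
\end{equation}
The eigenvalues of $QKQ$ are $\min(n\mu_j,t)$, so $\norm{Q\theta}^2\le B^2t$. Any $t\ge\kappa^2$ gives a valid bound. A default that uses only the kernel is the smallest $t\ge\kappa^2$ with $t\ge\kappa^2\norm{P_t}_F$.

\begin{lemma}[Stable weights]\label{lem:weights}
The matrix $Q\circ Q$ is invertible, and its inverse has norm at most $2$ as an operator on $\ell_2$ and on $\ell_\infty$.
\end{lemma}

No condition on the design is needed for this. Define the weights and the loss estimate by
\begin{equation}
\omega:=(Q\circ Q)^{-1}\diag(I-2H),\qquad
\widehat\Err:=\norm{y-Hy}_n^2-\frac1n\sum_{i=1}^n\omega_ir_i^2 ,
\label{eq:est}
\end{equation}
and put $\Omega:=\Diag(\omega)$, $S:=I-2H-Q\Omega Q$ and $G:=S+H$.

\begin{lemma}[Exact cancellation]\label{lem:cancel}
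The matrix $S$ has zero diagonal, and
\begin{equation}
n\bigl(\widehat\Err-\Err(\widehat f)\bigr)=X-b,\qquad
X:=w^\top Sw+2w^\top G\theta,\qquad b:=\theta^\top Q\Omega Q\theta .
\label{eq:identity}
\end{equation}
Moreover $|b|\le\bar b:=B^2t\norm\omega_\infty\le2B^2t$.
\end{lemma}

The cancellation holds for each realization. Under heavy tails the realized error is driven by the largest squares $w_i^2$, and none of these appears in $X$.

\subsection{Calibration}\label{sec:cal}

Given $|w|$, the variable $X$ has mean zero and variance $2\norm{S[w]}_F^2+4\norm{w\circ G\theta}^2$. We spend a part $\beta$ of the error probability on bounding these two norms. Fix $\alpha\in(0,\frac12)$ and $\beta\in(0,\alpha)$, and set
\[
a_i:=|y_i|+\kappa B,\qquad \ell:=\sqrt{5\log(2e/\beta)},\qquad
\eta:=B\sqrt t+\ell\,\norm{(I-Q)\Diag(a)}_F .
\]
The vector $a$ is a noise envelope in the sense of Ni and Huo: $a_i\ge|w_i|$. Define
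\begin{align}
\widehat F&:=\min\Bigl\{\norm{S[a]}_F,\ \ \norm{S[r]}_F+\eta\,(\norm a_\infty+\norm r_\infty)\norm S_{2,\infty}\Bigr\},\label{eq:F}\\
\widehat C&:=\min\Bigl\{\norm{a\circ G_\off y}+\ell\norm{G_\off[a]}_F+\kappa B\norm{a\circ\diag H},\ \ B\norm{\Diag(a)GK^{1/2}}_\op\Bigr\}.\label{eq:C}
\end{align}
In each minimum, the first entry gives the right order under heavy tails. The second gives the sharp constant under light tails.

\begin{lemma}[Computable scales]\label{lem:scales}
Conditionally on $|w|$, the inequality $\norm{w-r}\le\eta$ has probability at least $1-\beta/2$. With conditional probability at least $1-\beta$, both $\norm{S[w]}_F\le\widehat F$ and $\norm{w\circ G\theta}\le\widehat C$.
\end{lemma}

For $\gamma\in(0,\frac12)$ and $V,N\ge0$, let
\begin{equation}
m_\gamma(V,N):=\min\Bigl\{4V\log(e/\gamma),\ \inf_{0<\gamma'<\gamma}\bigl(\sqrt2\,z_{1-\gamma+\gamma'}V+9N/\gamma'\bigr)\Bigr\}.
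\label{eq:m}
\end{equation}

\begin{definition}[The confidence bounds]\label{def:bound}
With $\widehat m:=m_{\alpha-\beta}\bigl((\widehat F^2+2\widehat C^2)^{1/2},\ \norm{S[a]}_\op+\widehat C\bigr)$, set
\[
\widehat U_\alpha:=\widehat\Err+\frac{\widehat m+\bar b}{n},\qquad
\widehat L_\alpha:=\widehat\Err-\frac{\widehat m+\bar b}{n}.
\]
\end{definition}

Computing the bounds takes a fixed number of $n\times n$ matrix products and factorizations and one scalar minimization. It uses neither simulation nor a noise scale.

\section{Validity and optimality}

All proofs are in Appendix~\ref{app}.

\subsection{Validity}

\begin{theorem}[Validity]\label{thm:valid}
For every $n$, every design, every symmetric $H$ with $0\preceq H\preceq I$, every $t\ge\kappa^2$ and all $0<\beta<\alpha<\frac12$,
\[
\Pr\bigl(\Err(\widehat f)>\widehat U_\alpha\,\big|\,|w|\bigr)\le\alpha,
\qquad
\Pr\bigl(\Err(\widehat f)<\widehat L_\alpha\,\big|\,|w|\bigr)\le\alpha .
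\]
\end{theorem}

Concentrated noise now widens the interval through the computable operator norm in $\widehat m$. It does not affect the level.

\subsection{Rate of tightness}

We measure accuracy by
\[
\Delta:=\max\bigl\{|\widehat U_\alpha-\Err(\widehat f)|,\ |\widehat L_\alpha-\Err(\widehat f)|\bigr\}.
\]
To treat light and heavy tails together, we allow the noise scale to be random.

\begin{assumption}[Conditional scale]\label{as:scale}
There are a $\sigma$-field $\GG\subseteq\sigma(|w|)$ and a finite $\GG$-measurable $v\ge\kappa B$, both of which may depend on $n$, such that $\E[w_i^2\mid\GG]\le v^2$ for all $i$ and $\E[w_i^2w_j^2\mid\GG]\le v^4$ for all $i\ne j$.
\end{assumption}

A constant $v$ works for independent noise with bounded variances, and for arbitrarily dependent magnitudes with bounded fourth moments. For exchangeable magnitudes, $v^2=\kappa^2B^2+\norm w_n^2$ works with no moment condition (\S\ref{app:iid}). Write $\norm Y_\GG:=\E[Y^2\mid\GG]^{1/2}$.

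\begin{theorem}[Finite-sample accuracy]\label{thm:acc}
In the setting of Theorem~\ref{thm:valid}, under Assumption~\ref{as:scale}, there is a universal constant $C$ such that
\[
\norm{n\Delta}_\GG\le C\ell\log\frac{e}{\alpha-\beta}\,
\Bigl\{B^2t+v^2\bigl(1+\norm{P_t}_F+\norm H_F\bigr)+v\norm{(I-H)\theta}\Bigr\}.
\]
\end{theorem}

For homoscedastic noise of variance $v^2$, the mean of $n\Err(\widehat f)$ is $v^2\norm H_F^2+\norm{(I-H)\theta}^2$. The fit thus enters the inequality only through the square root of its risk. We now specialize to polynomial spectra, with $B$ and $\kappa$ fixed as $n\to\infty$.

\begin{assumption}[Eigendecay]\label{as:decay}
For constants $s>\frac12$ and $c_1,c_2>0$, we have $c_1j^{-2s}\le\mu_j\le c_2j^{-2s}$ for all $j\le n$. Unless stated otherwise, $H=H_\lambda$ with $\lambda\asymp n^{-2s/(2s+1)}$.
\end{assumption}

\begin{assumption}[Noise energy]\label{as:energy}
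$v^2\tr H\big/\sum_i(H^2)_{ii}w_i^2=O_P(1)$.
\end{assumption}

Put $\tau:=n^{1/(4s+1)}$. Under Assumption~\ref{as:decay}, the default threshold satisfies $t\asymp\tau$ (\S\ref{app:rate}).

\begin{theorem}[Ratio tending to one]\label{thm:rate}
Fix $\alpha$ and $\beta$, and let $t\asymp\tau$. Under Assumptions~\ref{as:scale} and~\ref{as:decay}, uniformly over $\norm{f^*}_\HH\le B$,
\[
\Delta=O_P\bigl(v^2n^{-4s/(4s+1)}\bigr),\qquad \widehat U_\alpha=O_P\bigl(v^2n^{-2s/(2s+1)}\bigr).
\]
If Assumption~\ref{as:energy} holds as well, then
\begin{equation}
\frac{\widehat U_\alpha}{\Err(\widehat f)}\quad\text{and}\quad\frac{\widehat L_\alpha}{\Err(\widehat f)}
\quad\text{are both}\quad 1+O_P\Bigl(n^{-\frac{2s}{(2s+1)(4s+1)}}\Bigr).
\label{eq:ratio}
\end{equation}
\end{theorem}

The sub-Gaussian and energy assumptions of Ni and Huo imply Assumptions~\ref{as:scale} and~\ref{as:energy} with constant $v$. Their leverage condition is not used. So \eqref{eq:ratio} holds whenever their theorem gives the ratio $O_P(1)$. It also holds for much heavier tails.

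\begin{corollary}[Noise without moments]\label{cor:iid}
Let $w_i=\sigma_i\zeta_i$. Suppose the $\zeta_i$ are i.i.d.\ from a fixed symmetric law other than the point mass at zero, and the constants $\sigma_i$ lie in a fixed compact subset of $(0,\infty)$. Under Assumption~\ref{as:decay}, with $\alpha,\beta,t$ as in Theorem~\ref{thm:rate}, \eqref{eq:ratio} holds in each of these cases:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\E\zeta_1^2<\infty$;
\item the law of $\zeta_1$ is arbitrary, and $\min_i(H^2)_{ii}\ge c\tr H/n$ for a constant $c>0$;
\item the tail of $|\zeta_1|$ is regularly varying with index in $(-2,0)$, as for the Cauchy law, and the leverage condition $\max_i(H^2)_{ii}\le C\tr H/n$ of Ni and Huo holds.
\end{enumerate}
\end{corollary}

Both leverage conditions hold, for example, for a translation-invariant kernel on a regular grid of the circle, where $(H^2)_{ii}$ does not depend on $i$.

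\subsection{Comparison with the best possible bound}

Fix $\alpha\in(0,\frac12)$ and $\sigma>0$, write $z:=z_{1-\alpha}$, and define
\[
\psi_n(t):=B^2t+\sqrt2\,z\sigma^2\norm{P_t}_F,\qquad \rho_n:=\min_{t\ge\kappa^2}\psi_n(t).
\]
Under Assumption~\ref{as:decay}, $\rho_n\asymp\tau$. If $\mu_j=cj^{-2s}$, then
\begin{equation}
\frac{\rho_n}{n}\sim(4s+1)\,(cB^2)^{\frac1{4s+1}}\Bigl(\frac{z^2\sigma^4}{(2s+1)(4s+1)}\Bigr)^{\frac{2s}{4s+1}}n^{-\frac{4s}{4s+1}} .
\label{eq:closed}
\end{equation}

\begin{theorem}[Optimal excess]\label{thm:const}
Let Assumption~\ref{as:decay} hold, and let $x\in(0,1)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let the $w_i$ be i.i.d.\ from a fixed symmetric sub-Gaussian law of variance $\sigma^2$. Choose $\beta\to0$ with $\log(1/\beta)=O(\log n)$, and $t\ge\kappa^2$ with $\psi_n(t)/\rho_n\to1$. Then
\[
\liminf_{n\to\infty}\ \inf_{\norm{f^*}_\HH\le B}\Pr\bigl(\widehat U_\alpha-\Err(\widehat f)\le(1+x)\rho_n/n\bigr)\ge\Phi(xz)>\tfrac12 .
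\]
\item Let $w\sim\mathcal N(0,\sigma^2I)$. Let $\widetilde U$ be any statistic, possibly randomized and depending on $\sigma$, such that $\Pr(\Err(\widehat f)>\widetilde U)\le\alpha$ whenever $\norm{f^*}_\HH\le B$. Then, at $f^*=0$,
\[
\limsup_{n\to\infty}\Pr\bigl(\widetilde U-\Err(\widehat f)\le(1-x)\rho_n/n\bigr)\le\Phi(-xz)<\tfrac12 .
\]
\end{enumerate}
\end{theorem}

The minimax median excess is therefore $(1+o(1))\rho_n/n$, and the rate in \eqref{eq:ratio} cannot be improved for upper bounds. The competitors in (ii) need to be valid under one known Gaussian law only. Conditional validity under every symmetric noise thus has no asymptotic cost, even in the constant of the lower-order term.

In (i), $\sigma$ is used only to tune $t$, and this use can be removed. Draw $\nu\sim\mathrm{Unif}[0,1]$ independently of the data. For $u\ge0$, let $u^+$ be the first point of the grid $(\mathbb Z+\nu)/\log n$ strictly above $u$. Let $t(u^+)$ be the smallest minimizer of $\psi_n$ over $t\ge\kappa^2$ when $\sigma$ is replaced by $u^+$. Let $r_0,\eta_0$ be $r,\eta$ computed at $t=\kappa^2$. For $\beta<\alpha/2$, set
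\[
\widehat U^{\rm ad}_\alpha:=\max\Bigl\{\widehat U_{\alpha-\beta/2}\text{ computed at }t(u^+):\ u\ge0,\ \bigl|u-\norm{r_0}_n\bigr|\le\eta_0/\sqrt n\Bigr\}.
\]
The maximum is over finitely many thresholds.

\begin{proposition}[Tuning without the variance]\label{prop:adapt}
For every $n\ge2$, $\Pr(\Err(\widehat f)>\widehat U^{\rm ad}_\alpha\mid|w|)\le\alpha$. Theorem~\ref{thm:const}(i) holds with $\widehat U_\alpha^{\rm ad}$ in place of $\widehat U_\alpha$.
\end{proposition}

\subsection{Selecting the penalty on the same data}

Let $\mathcal F$ be the set of monotone filters $H=\sum_jh_j\phi_j\phi_j^\top$ with $1\ge h_1\ge\dots\ge h_n\ge0$. It contains every $H_\lambda$ and the limit of $H_\lambda$ as $\lambda\downarrow0$. By Lagrangian duality, least squares over a ball of $\HH$ also has fitted values $Hy$ for a data-dependent $H\in\mathcal F$.

Put $\Pi_l:=\sum_{j\le l}\phi_j\phi_j^\top$ and $\pi_l:=h_l-h_{l+1}$, with $h_0:=1$ and $h_{n+1}:=0$. Then $H=\sum_{l=0}^n\pi_l\Pi_l$ is a convex combination. Let $\widehat U^{(l)}$ and $\widehat L^{(l)}$ be the bounds of Definition~\ref{def:bound} for the smoother $\Pi_l$, with $(\alpha,\beta)$ replaced by $(\frac{\alpha}{n+1},\frac{\alpha}{2(n+1)})$. Set
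\[
\widehat U^{\rm path}(H):=\norm{Hy}_n^2+\sum_{l=0}^n\pi_l\bigl(\widehat U^{(l)}-\norm{\Pi_ly}_n^2\bigr),
\]
and define $\widehat L^{\rm path}(H)$ in the same way. Let $\Delta^{\rm path}(H)$ be the larger of their distances to $\Err(Hy)$.

\begin{theorem}[Simultaneous bounds]\label{thm:path}
For every $n$, every design and every $t\ge\kappa^2$,
\[
\Pr\bigl(\Err(Hy)\le\widehat U^{\rm path}(H)\text{ for all }H\in\mathcal F\,\big|\,|w|\bigr)\ge1-\alpha,
\]
and likewise for the lower bounds. If Assumption~\ref{as:scale} and the eigendecay of Assumption~\ref{as:decay} hold and $t\asymp\tau$, then, with $\lambda_0:=n^{-4s/(4s+1)}$,
\[
\sup_{\lambda\ge\lambda_0}\ \frac{\Delta^{\rm path}(H_\lambda)}{v^2\lambda_0+v\sqrt{\Err(H_\lambda y)/n}}=O_P(\log^3n).
\]
\end{theorem}

In particular, the ratio of either bound to the error tends to one for any data-dependent penalty $\widehat\lambda\ge\lambda_0$ whose error is of larger order than $v^2n^{-4s/(4s+1)}\log^3n$.

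\section{Related work}

Several ingredients of our construction are classical, and we identify them here. To our knowledge, no earlier bound combines finite-sample validity under symmetry alone with a ratio to the realized error that tends to one.

\paragraph{Refitting and sign symmetry.}
Wild refitting is due to Wainwright (2025). The problem, Assumptions~\ref{as:model} and~\ref{as:noise}, and the use of a noise envelope come from Ni and Huo (2026), the closest work. Sign-perturbed sums give finite-sample regions for regression coefficients (Cs\'aji et al., 2015; Cs\'aji and Kis, 2019), with size bounds for ridge regression by Szentp\'eteri and Cs\'aji (2026). For the mean of replicated symmetric vectors, Arlot et al.\ (2010) spend part of the level on a crude bound that enters only a remainder term, as we do with $\beta$. In that model, Zinovev (2026) obtains a valid threshold that is asymptotically equivalent to the ideal quantile under moment conditions. Our problem has no replicates and includes a smoothing bias, and our benchmark is the realized error.

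\paragraph{Loss estimation and confidence balls.}
The estimate \eqref{eq:est} is a heteroscedastic relative of Stein's (1981) unbiased risk estimate. Under Gaussian noise, confidence statements based on Stein's estimate have margins of order $n^{-1/2}$ (Li, 1989; Beran and D\"umbgen, 1998; Bellec and Zhang, 2021). The use of quadratic-functional estimation to size a confidence ball, and the rate $n^{-4s/(4s+1)}$, are found in Juditsky and Lambert-Lacroix (2003), Cai and Low (2006), and Robins and van der Vaart (2006). The first two assume Gaussian noise. The third splits the sample, and in regression needs a known covariate law and a known bound on the variance. We attain this rate for the full-sample fit, with a level that holds conditionally on arbitrary magnitudes.

\paragraph{Variance weights and sharp testing.}
Solving a linear system in the entrywise square of a residual matrix goes back to Hartley et al.\ (1969) and Rao (1970). Cattaneo et al.\ (2018) and Dobriban et al.\ (2018) use this device in linear models with many covariates, and Kline et al.\ (2020) use related zero-diagonal quadratic forms. The filter in \eqref{eq:pilot} and the least favourable amplitudes in our lower bound are those of Ermakov's (1990) sharp theory of signal detection; see also Ji and Nussbaum (2017). The constant in \eqref{eq:closed} is his squared separation radius at power one half. Theorem~\ref{thm:const} shows that it is also the price of certifying the realized error.

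\section{Discussion}

Once the squared noise cancels, the worst-case inputs are needed only for a term of smaller order than the error. This is why a guaranteed level is compatible with a ratio tending to one.

The exponent in \eqref{eq:ratio} is small; it is $2/15$ at $s=1$. Theorem~\ref{thm:const} shows that no valid upper bound does better under Gaussian noise. For a particular heavy-tailed law we do not claim that the rate is optimal, and a robust pilot may improve it. We have also not determined the sharp constant for heteroscedastic noise, or whether the logarithms in Theorem~\ref{thm:path} are needed.

\appendix
\section{Proofs}\label{app}

\subsection{Probabilistic tools}

We use two published facts. First, a polynomial $Y$ of degree at most two in independent fair signs satisfies $(\E|Y|^p)^{1/p}\le(p-1)(\E Y^2)^{1/2}$ for $p\ge2$ (Bonami's inequality; O'Donnell, 2014, Theorem 9.21). Second, for a $1$-Lipschitz function $h$ and $Z\sim\mathcal N(0,1)$, the equation $f'(u)-uf(u)=h(u)-\E h(Z)$ has a solution with $\norm{f'}_\infty\le\sqrt{2/\pi}$ and $\norm{f''}_\infty\le2$ (Chen et al., 2011, Lemma 2.4).

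Part (c) below is a standard normal approximation for quadratic forms; compare Chatterjee (2008). We prove it to fix the constant.

\begin{lemma}\label{lem:chaos}
Let $\varepsilon$ be a vector of independent fair signs, let $M$ be symmetric with zero diagonal, and put $Y:=\varepsilon^\top M\varepsilon$. Let $\gamma\in(0,\frac12)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\Pr(|Y|>4\norm M_F\log(e/\gamma))\le\gamma$.
\item For any matrix $A$, $\Pr(\norm{A\varepsilon}^2>5\norm A_F^2\log(e/\gamma))\le\gamma$.
\item For any $1$-Lipschitz $h$, $|\E h(Y)-\E h(\sqrt2\norm M_FZ)|\le9\norm M_\op$.
\item $\Pr(Y>m_\gamma(\norm M_F,\norm M_\op))\le\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The claims about $Y$ are trivial if $M=0$, so suppose $M\ne0$.

(a) We have $\E Y^2=2\norm M_F^2$. Apply Markov's and Bonami's inequalities with $p=1+\log(e/\gamma)$. Since $e\sqrt2<4$, the probability is at most $e^{-p}\le\gamma$.

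(b) Write $\norm{A\varepsilon}^2=\norm A_F^2+\varepsilon^\top(A^\top A)_\off\,\varepsilon$. Apply (a), using $\norm{(A^\top A)_\off}_F\le\norm A_F^2$.

(c) Rescale so that $2\norm M_F^2=1$, and let $f$ solve the equation above. Put $Y_i:=\varepsilon_i(M\varepsilon)_i$, so that $Y=\sum_iY_i$. Flipping $\varepsilon_i$ sends $(Y_i,Y)$ to $(-Y_i,Y-4Y_i)$. Taylor's theorem therefore gives
\[
\E[Y_if(Y)]=\tfrac12\E\bigl[Y_i\{f(Y)-f(Y-4Y_i)\}\bigr]=2\E[Y_i^2f'(Y)]+R_i,\qquad|R_i|\le8\E|Y_i|^3 .
\]
Summing over $i$,
\[
|\E h(Y)-\E h(Z)|\le\sqrt{2/\pi}\ \E\bigl|1-2\norm{M\varepsilon}^2\bigr|+8\sum_i\E|Y_i|^3 .
\]
The variable $2\norm{M\varepsilon}^2$ has mean $1$ and variance at most $8\norm{M^2}_F^2\le4\norm M_\op^2$. Let $M_i$ be the $i$th row of $M$. Then $\E|Y_i|^3\le(\E Y_i^2\,\E Y_i^4)^{1/2}\le\sqrt3\norm{M_i}^3$, and $\sum_i\norm{M_i}^3\le\norm M_\op/2$. The total is at most $(2\sqrt{2/\pi}+4\sqrt3)\norm M_\op\le9\norm M_\op$.

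(d) Take a function that rises linearly from $0$ to $1$ on $[u,u+u']$ and is constant on either side. By (c),
\[
\Pr(Y>u+u')\le\Pr(\sqrt2\norm M_FZ>u)+9\norm M_\op/u'.
\]
With $u=\sqrt2z_{1-\gamma+\gamma'}\norm M_F$ and $u'=9\norm M_\op/\gamma'$, the right side equals $\gamma$. Together with (a), this shows that every threshold in \eqref{eq:m} is exceeded with probability at most $\gamma$. The same holds for their infimum, because $u\mapsto\Pr(Y>u)$ is right-continuous.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:weights}, \ref{lem:cancel} and~\ref{lem:scales}}

\emph{Lemma~\ref{lem:weights}.} If $n\mu_j>t$, the corresponding eigenvalue of $Q$ is $u=(t/(n\mu_j))^{1/2}$. Since $u^2(1-u)\le4/27$, we get $1-u\le4n\mu_j/(27t)$. The other eigenvalues of $Q$ equal one. Hence $I-Q\preceq4K/(27t)$, and $1-Q_{ii}\le4/27$ because $K_{ii}\le\kappa^2\le t$. As $Q^2\preceq Q\preceq I$, the $i$th absolute row sum of $I-Q\circ Q$ is
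\[
(1-Q_{ii}^2)+\bigl((Q^2)_{ii}-Q_{ii}^2\bigr)\le(1-Q_{ii})(1+2Q_{ii})\le\tfrac49 .
\]
This bounds the norm of $I-Q\circ Q$ on $\ell_\infty$. The matrix is symmetric, so it also bounds the norm on $\ell_2$. The Neumann series finishes the proof. \qed

\medskip\noindent
\emph{Lemma~\ref{lem:cancel}.} We have $\diag(Q\Omega Q)=(Q\circ Q)\omega=\diag(I-2H)$, so $\diag S=0$. Next,
\[
n\widehat\Err=\norm{Hy}^2+y^\top Sy,\qquad n\Err(\widehat f)=\norm{Hy}^2-2\theta^\top Hy+\norm\theta^2 .
\]
Subtracting and substituting $y=\theta+w$ gives $w^\top Sw+2w^\top(S+H)\theta+\theta^\top(S+2H-I)\theta$, which is \eqref{eq:identity}. Finally $|b|\le\norm\omega_\infty\norm{Q\theta}^2\le\bar b$, and $\norm\omega_\infty\le2$ because $|1-2H_{ii}|\le1$. \qed

\medskip
We record a consequence. Since $(Q\circ Q)\mathbf 1=\diag(Q^2)=\diag(I-P)$,
\begin{equation}
\omega-\mathbf 1=(Q\circ Q)^{-1}\diag(P-2H),\qquad S=P-2H-Q(\Omega-I)Q .
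\label{eq:S}
\end{equation}

\noindent
\emph{Lemma~\ref{lem:scales}.} Condition on $|w|$. By Lemma~\ref{lem:chaos}(b), each of the inequalities
\[
\norm{(I-Q)w}\le\ell\norm{(I-Q)\Diag(|w|)}_F,\qquad
\norm{\,|w|\circ G_\off w}\le\ell\norm{G_\off[\,|w|\,]}_F
\]
fails with probability at most $\beta/2$. Since $w-r=(I-Q)w-Q\theta$ and $|w_i|\le a_i$, the first gives $\norm{w-r}\le\eta$. Now $S[w]-S[r]=\Diag(w-r)S\Diag(w)+\Diag(r)S\Diag(w-r)$, so
\begin{equation}
\norm{S[w]-S[r]}_F\le\norm{w-r}\,(\norm a_\infty+\norm r_\infty)\norm S_{2,\infty}.
\label{eq:pert}
\end{equation}
Together with $\norm{S[w]}_F\le\norm{S[a]}_F$, this proves $\norm{S[w]}_F\le\widehat F$.

Since $\diag G=\diag H$, we have $G\theta=G_\off y-G_\off w+\theta\circ\diag H$. The second inequality therefore bounds $\norm{w\circ G\theta}$ by the first entry in \eqref{eq:C}. The other entry is always an upper bound, because $\theta=K^{1/2}g$ with $\norm g\le B$. \qed

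\subsection{Proof of Theorem~\ref{thm:valid} (validity)}

Condition on $|w|$, and set
\begin{equation}
c:=|w|\circ G\theta,\qquad M:=\begin{pmatrix}0&c^\top\\ c&S[\,|w|\,]\end{pmatrix}.
\label{eq:M}
\end{equation}
Let $\varepsilon_0$ be one more independent fair sign. Then $\bar\varepsilon:=(\varepsilon_0,\varepsilon_0\varepsilon)$ is uniform on $\{-1,1\}^{n+1}$, and $X=\bar\varepsilon^\top M\bar\varepsilon$. The matrix $M$ is fixed, symmetric and has zero diagonal. Moreover
\[
\norm M_F^2=\norm{S[w]}_F^2+2\norm c^2,\qquad\norm M_\op\le\norm{S[a]}_\op+\norm c .
\]
Let $m^*:=m_{\alpha-\beta}(\norm M_F,\norm M_\op)$, which does not depend on the signs. By Lemma~\ref{lem:chaos}(d) applied to $\pm M$, each of the events $\{X>m^*\}$ and $\{-X>m^*\}$ has probability at most $\alpha-\beta$. The function $m_{\alpha-\beta}$ is nondecreasing in both arguments. Lemma~\ref{lem:scales} therefore gives $\widehat m\ge m^*$ with probability at least $1-\beta$. By \eqref{eq:identity},
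\begin{equation}
n(\widehat U_\alpha-\Err(\widehat f))=X+\widehat m+\bar b-b,\qquad
n(\Err(\widehat f)-\widehat L_\alpha)=-X+\widehat m+\bar b+b .
\label{eq:excess}
\end{equation}
Since $|b|\le\bar b$, a union bound shows that each is negative with probability at most $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:acc} (accuracy)}

By \eqref{eq:excess} and \eqref{eq:m},
\begin{equation}
n\Delta\le|X|+4(\widehat F+\sqrt2\,\widehat C)\log\frac e{\alpha-\beta}+4B^2t .
\label{eq:Delta}
\end{equation}

\emph{Step 1 (deterministic norms).} By \eqref{eq:S} and Lemma~\ref{lem:weights}, $\norm{Q(\Omega-I)Q}_F\le\norm{\omega-\mathbf 1}\le2\norm{P-2H}_F$. Thus
\[
\norm S_F\le3\norm P_F+6\norm H_F,\qquad\norm{G_\off}_F\le3\norm P_F+7\norm H_F .
\]
From $G=I-H-Q\Omega Q$ and $\diag G=\diag H$,
\[
\norm{G\theta}\le\norm{(I-H)\theta}+2B\sqrt t,\qquad\norm{G_\off\theta}\le\norm{G\theta}+\kappa B\norm H_F .
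\]

\emph{Step 2 (random norms).} Put $\bar a_i:=|w_i|+2\kappa B$. This is a function of $|w|$, and $a_i\le\bar a_i$. Assumption~\ref{as:scale} and Minkowski's inequality give $\norm{\bar a_i}_\GG\le3v$, and $\norm{\bar a_i\bar a_j}_\GG\le9v^2$ for $i\ne j$. Hence, for a fixed vector $u$ and a fixed matrix $A$ with zero diagonal,
\[
\E[\norm{\bar a\circ u}^2\mid\GG]\le9v^2\norm u^2,\qquad
\E[\norm{A[\bar a]}_F^2\mid\GG]\le81v^4\norm A_F^2 .
\]
Also $\norm{a\circ G_\off y}\le\norm{\bar a\circ G_\off\theta}+\norm{\bar a\circ G_\off w}$. Averaging over the signs gives $\E[\norm{\bar a\circ G_\off w}^2\mid|w|]\le\norm{G_\off[\bar a]}_F^2$. Using the first entries in \eqref{eq:F} and \eqref{eq:C}, we obtain
\[
\norm{\widehat F}_\GG\le9v^2\norm S_F,\qquad
\norm{\widehat C}_\GG\le3v\norm{G_\off\theta}+9(1+\ell)v^2\norm{G_\off}_F+3v\kappa B\norm H_F .
\]
In the same way, $\norm X_\GG^2\le2v^4\norm S_F^2+4v^2\norm{G\theta}^2$.

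Substitute these bounds and those of Step 1 into \eqref{eq:Delta}. The theorem follows from $\ell\ge1$, $\kappa B\le v$ and $2vB\sqrt t\le v^2+B^2t$. \qed

\subsection{Proof of Theorem~\ref{thm:rate} (rate)}\label{app:rate}

We first collect the spectral estimates, which are used again below. Let $D(t):=\#\{j:n\mu_j>t\}$. Then
\[
\tfrac14D(2t)\le\norm{P_t}_F^2\le\tr P_t\le D(t)\le(c_2n/t)^{1/(2s)} .
\]
For fixed $u>0$ and large $n$, $D(u\tau)\asymp u^{-1/(2s)}\tau^2$, and so $\norm{P_{u\tau}}_F\asymp u^{-1/(4s)}\tau$, with constants independent of $u$. The norm $\norm{P_t}_F$ is nonincreasing in $t$. It follows that the default threshold, the minimum $\rho_n$, and every $t$ with $\psi_n(t)=O(\rho_n)$ are all of order $\tau$.

If $\mu_j=cj^{-2s}$ and $t\asymp\tau$, a Riemann sum gives
\[
\norm{P_t}_F^2\sim(cn/t)^{1/(2s)}\int_0^1(1-u^{2s})^2\,du=(cn/t)^{1/(2s)}\frac{8s^2}{(2s+1)(4s+1)} .
\]
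Minimizing $\psi_n$ then gives \eqref{eq:closed}.

Put $d:=n^{1/(2s+1)}$. Summing over the eigenvalues $\mu_j/(\mu_j+\lambda)$, and using $\lambda^2\mu/(\mu+\lambda)^2\le\lambda/4$, we find
\begin{equation}
\tr H\asymp\tr H^2\asymp n\lambda\asymp d,\qquad\norm{(I-H)K^{1/2}}_\op^2\le n\lambda/4 .
\label{eq:spec}
\end{equation}
Both $\tau/d$ and $d/\tau^2$ are negative powers of $n$.

Theorem~\ref{thm:acc} now gives $\norm{n\Delta}_\GG\le Cv^2\tau$. The conditional Markov inequality yields $n\Delta=O_P(v^2\tau)$, which is the first claim. Next,
\[
n\Err(\widehat f)=\norm{(I-H)\theta}^2+\sum_i(H^2)_{ii}w_i^2+Y,\qquad
Y:=w^\top(H^2)_\off w-2w^\top H(I-H)\theta .
\]
Here $\norm Y_\GG^2\le2v^4\norm{H^2}_F^2+4v^2\norm{(I-H)\theta}^2\le Cv^4d$. Thus $n\Err(\widehat f)=O_P(v^2d)$, which gives the second claim. Under Assumption~\ref{as:energy}, the middle sum dominates $Y$, so $v^2d/(n\Err(\widehat f))=O_P(1)$. Therefore $\Delta/\Err(\widehat f)=O_P(\tau/d)$, which is \eqref{eq:ratio}. All these bounds are uniform in $\theta$. \qed

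\subsection{Proof of Corollary~\ref{cor:iid}}\label{app:iid}

We verify Assumptions~\ref{as:scale} and~\ref{as:energy}.

In case (a), take $\GG$ trivial and $v$ constant. The sum $\sum_i(H^2)_{ii}\min(\zeta_i^2,1)$ has mean of order $d$ and variance $O(d)$. Chebyshev's inequality gives Assumption~\ref{as:energy}.

In cases (b) and (c), let $\GG$ be generated by the order statistics of $(|\zeta_i|)_{i\le n}$. Given $\GG$, these values are in uniformly random order. Hence $\E[\zeta_i^2\mid\GG]=\norm\zeta_n^2$, and for $i\ne j$,
\[
\E[\zeta_i^2\zeta_j^2\mid\GG]=\frac{\norm\zeta^4-\sum_l\zeta_l^4}{n(n-1)}\le\norm\zeta_n^4 ,
\]
because $\sum_l\zeta_l^4\ge\norm\zeta^4/n$. This uses only exchangeability. So Assumption~\ref{as:scale} holds with $v^2:=\kappa^2B^2+\norm\zeta_n^2\max_i\sigma_i^2$. By the law of large numbers for $\min(\zeta_i^2,1)$, we have $v^2/\norm\zeta_n^2=O_P(1)$. In case (b), $\sum_i(H^2)_{ii}w_i^2\ge c'\norm\zeta_n^2\tr H$ for a constant $c'>0$, and Assumption~\ref{as:energy} follows.

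In case (c), the indices with $(H^2)_{ii}\ge\tr H^2/(2n)$ carry at least half of $\tr H^2$. By the leverage bound and \eqref{eq:spec}, they include a set $J$ of $\lceil c'n\rceil$ indices, for a constant $c'>0$. The law of $\zeta_1^2$ is attracted to a positive stable law. With a common normalization, $\sum_{i\in J}\zeta_i^2$ and $\norm\zeta^2$ therefore both converge in law to finite, strictly positive variables (Feller, 1971, Chapter XIII.6). Thus $\norm\zeta^2/\sum_{i\in J}\zeta_i^2=O_P(1)$, and Assumption~\ref{as:energy} follows again. \qed

\subsection{Proof of Theorem~\ref{thm:const}(i) (attaining the constant)}

It suffices to argue along an arbitrary sequence of targets in the ball. By \S\ref{app:rate}, $t\asymp\norm P_F\asymp\tau$ and $\tr P=O(\tau^2)$. Put $s_n:=\sqrt2\sigma^2\norm P_F$.

\emph{Step 1 (the matrix $S$).} For large $n$ we have $n\lambda\ge t$. Then $P\preceq K/t$ and $H\preceq K/t$, so $P_{ii},H_{ii}\le\kappa^2/t$. By \eqref{eq:S} and Lemma~\ref{lem:weights},
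\[
\norm{\omega-\mathbf 1}_\infty=O(1/\tau),\qquad
\norm{\omega-\mathbf 1}^2\le\frac{8\kappa^2}{t}(\tr P+2\tr H)=O(\tau).
\]
In particular $b\ge0$ for large $n$, and $\bar b=B^2t+O(1)$. Using \eqref{eq:S} again, with $P^2\preceq P$ and $H^2\preceq H$,
\[
\norm{S-P}_F=O(\sqrt d)=o(\tau),\qquad\norm S_{2,\infty}=O(\tau^{-1/2}).
\]
The definition of $S$ also gives $\norm S_\op\le3$.

\emph{Step 2 (lower-order terms).} Sub-Gaussianity gives $\norm a_\infty=O_P(\sqrt{\log n})$. The rows of $Q$ have norm at most one, and $\norm{Q\theta}_\infty=\norm{K^{1/2}Qg}_\infty\le\kappa B$. So $\norm r_\infty=O_P(\sqrt{\log n})$ as well. Since $\norm{I-Q}_F\le\norm P_F$, we get $\eta=O_P(\tau\log n)$, and
\begin{equation}
\eta\,(\norm a_\infty+\norm r_\infty)\norm S_{2,\infty}=O_P(\tau^{1/2}\log^{3/2}n)=o_P(\tau).
\label{eq:corr}
\end{equation}
Let $c$ and $M$ be as in \eqref{eq:M}. By the second entry in \eqref{eq:C} and by \eqref{eq:spec}, both $\widehat C$ and $\norm c$ are at most $B\norm a_\infty(\frac12\sqrt{n\lambda}+2\sqrt t)=o_P(\tau)$. Also $\norm{S[a]}_\op\le3\norm a_\infty^2=o_P(\tau)$.

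\emph{Step 3 (the variance).} The sum $\norm{S[w]}_F^2=\sum_{i\ne j}S_{ij}^2w_i^2w_j^2$ has mean $\sigma^4\norm S_F^2$. Two of its terms are independent unless they share an index. Its variance is therefore at most
\[
C\sum_i\Bigl(\sum_jS_{ij}^2\Bigr)^2\le C\norm S_{2,\infty}^2\norm S_F^2=O(\tau).
\]
Hence $\sqrt2\norm{S[w]}_F=s_n+o_P(\tau)$. The event $\norm{w-r}\le\eta$ has probability at least $1-\beta/2\to1$. So \eqref{eq:pert} and \eqref{eq:corr} give $\sqrt2\widehat F\le s_n+o_P(\tau)$. For every fixed $\gamma'\in(0,\alpha)$, \eqref{eq:m} now yields $\widehat m\le z_{1-\alpha+\beta+\gamma'}s_n+o_P(\tau)$. Since $\beta\to0$ and $\gamma'$ is arbitrary, $\widehat m\le zs_n+o_P(\tau)$.

\emph{Step 4 (conclusion).} We have shown that $\sqrt2\norm M_F/s_n\to1$ and $\norm M_\op/s_n\to0$ in probability. Lemma~\ref{lem:chaos}(c), applied conditionally on $|w|$ to bounded Lipschitz functions, gives $X/s_n\Rightarrow\mathcal N(0,1)$. By \eqref{eq:excess},
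\[
n(\widehat U_\alpha-\Err(\widehat f))\le X+zs_n+B^2t+o_P(\tau)=X+\rho_n+o_P(\tau).
\]
Finally $zs_n\le\psi_n(t)$, so $\liminf\rho_n/s_n\ge z$. The claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:const}(ii) (lower bound)}

\emph{Step 1 (the prior).} Let $t$ minimize $\psi_n$, so that $t\asymp\tau$. Put $p_j:=(1-t/(n\mu_j))_+$, so that $\norm p=\norm{P_t}_F\asymp\tau$. For large $n$ the minimum is interior. The function $\psi_n$ is differentiable there, because $\norm p^2$ is positive and continuously differentiable in $t$. Hence
\begin{equation}
B^2=\frac{\sqrt2\,z\sigma^2}{\norm p}\sum_j\frac{p_j}{n\mu_j}.
\label{eq:foc}
\end{equation}
Fix $u\in(1-x,1)$. Let $e_j\ge0$ satisfy $e_j^2=\sqrt2\,uz\,p_j/\norm p$. Draw $\theta=\sigma\sum_j\chi_je_j\phi_j$, with independent fair signs $\chi_j$. By \eqref{eq:foc}, $\theta^\top K^{-1}\theta=uB^2$, so every draw is an admissible target. Since $p_j=p_j^2+tp_j/(n\mu_j)$, \eqref{eq:foc} also gives
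\[
\norm\theta^2=u\bigl(\sqrt2\,z\sigma^2\norm p+B^2t\bigr)=u\rho_n .
\]
Moreover $\sum_je_j^4=2u^2z^2$ and $\max_je_j^2=O(1/\tau)$.

\emph{Step 2 (the error under the prior).} We have
\[
n\Err(\widehat f)-\norm{Hy}^2=\norm\theta^2-2\theta^\top H\theta-2\theta^\top Hw .
\]
Here $\theta^\top H\theta\le\sigma^2\tr H\max_je_j^2=O(d/\tau)=o(\tau)$, and $\theta^\top Hw=O_P(\sqrt\tau)$. The right side is therefore $u\rho_n+o_P(\rho_n)$. Consider the observable event
\[
A:=\bigl\{n\widetilde U-\norm{Hy}^2\le(1-x)\rho_n\bigr\}.
\]
Let $\Pr_1$ be the law of the data under the prior, and $\Pr_0$ the law at $f^*=0$. Both include any external randomization. Since $u>1-x$, under the prior the event $A$ implies $\Err(\widehat f)>\widetilde U$, outside an event of vanishing probability. Validity gives $\Pr_1(A)\le\alpha+o(1)$. Under $\Pr_0$ we have $n\Err(\widehat f)=\norm{Hy}^2$, so $A$ is the event in the theorem.

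\emph{Step 3 (change of measure).} Under $\Pr_0$, the variables $\xi_j:=\phi_j^\top y/\sigma$ are independent and standard normal. The likelihood ratio is
\[
\Lambda:=\frac{d\Pr_1}{d\Pr_0}=\prod_j\exp(-e_j^2/2)\cosh(e_j\xi_j).
\]
For all real $q$, $|\log\cosh q-q^2/2+q^4/12|\le Cq^6$. Since $\sum_je_j^6\to0$, Lyapunov's theorem and Chebyshev's inequality give
\[
\log\Lambda=\tfrac12\sum_je_j^2(\xi_j^2-1)-\tfrac1{12}\sum_je_j^4\xi_j^4+o_P(1)\ \Rightarrow\ uzZ-\tfrac12u^2z^2 .
\]
For any $\varrho>0$, $\Pr_0(A)\le\varrho\,\Pr_1(A)+\E_0(1-\varrho\Lambda)_+$. Choose $\varrho$ so that $\varrho\exp(uzZ-u^2z^2/2)<1$ exactly when $Z<(u-1)z$. The last expectation then converges to
\[
\Phi((u-1)z)-\varrho\,\Phi(-z)=\Phi((u-1)z)-\varrho\alpha .
\]
Hence $\limsup\Pr_0(A)\le\Phi((u-1)z)$. Let $u\downarrow1-x$. \qed

\subsection{Proof of Proposition~\ref{prop:adapt}}

The threshold $t(\norm w_n^+)$ is a function of $|w|$ and $\nu$. Given these it is a constant, so Theorem~\ref{thm:valid} applies to it. The bound computed at this threshold fails with conditional probability at most $\alpha-\beta/2$. By Lemma~\ref{lem:scales}, $\norm{w-r_0}\le\eta_0$ with conditional probability at least $1-\beta/2$. On that event, $u=\norm w_n$ is among the values in the maximum. This proves validity.

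In the setting of Theorem~\ref{thm:const}(i),
\[
\eta_0\le\kappa B+\ell\norm a_\infty D(\kappa^2)^{1/2}=O_P(n^{1/(4s)}\log n),\qquad\norm w_n=\sigma+O_P(n^{-1/2}),
\]
uniformly in the target. Since $s>\frac12$, there is $c>0$ such that, with probability tending to one, every $u$ in the maximum is within $n^{-c}$ of $\sigma$. The random grid has a point that close to $\sigma$ with probability at most $2n^{-c}\log n$. So, with probability tending to one, the only threshold used is $t(\sigma^+)$.

Given $\nu$, this threshold is deterministic. Because $0<\sigma^+-\sigma\le1/\log n$, it satisfies $\psi_n(t(\sigma^+))/\rho_n\to1$ uniformly in $\nu$. The proof of Theorem~\ref{thm:const}(i) applies along every such sequence. The only change is that $\alpha-\beta$ becomes $\alpha-3\beta/2$, which has the same limit. \qed

\subsection{Proof of Theorem~\ref{thm:path} (simultaneous bounds)}

\emph{Step 1 (validity).} The quantity $\Err(Hy)-\norm{Hy}_n^2=(\norm\theta^2-2\theta^\top Hy)/n$ is affine in $H$. Hence
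\[
\widehat U^{\rm path}(H)-\Err(Hy)=\sum_{l=0}^n\pi_l\bigl(\widehat U^{(l)}-\Err(\Pi_ly)\bigr),
\]
and likewise for the lower bound. Theorem~\ref{thm:valid} and a union bound over $l$ prove the first claim. Let $\Delta_l$ be the value of $\Delta$ for $\Pi_l$, and let $\pi_l(\lambda)$ be the weights of $H_\lambda$. The identity also shows that
\[
n\Delta^{\rm path}(H_\lambda)\le T(\lambda):=\sum_l\pi_l(\lambda)\,n\Delta_l .
\]

\emph{Step 2 (one penalty).} Let $\lambda\ge\lambda_0$, and write $h_j$ for the eigenvalues of $H_\lambda$. Jensen's inequality gives
\[
\sum_l\pi_l\norm{\Pi_l}_F\le(\tr H_\lambda)^{1/2}\le(\tr H_{\lambda_0})^{1/2}=O(\tau).
\]
For $u$ uniform on $(0,1)$, the index $l(u):=\#\{j:h_j\ge1-u\}$ has law $(\pi_l)$, and $1-h_j>u$ for $j>l(u)$. Therefore
\[
\sum_l\pi_l\norm{(I-\Pi_l)\theta}\le\int_0^1\min\Bigl\{\norm\theta,\frac{\norm{(I-H_\lambda)\theta}}{u}\Bigr\}du\le\kappa B+\norm{(I-H_\lambda)\theta}\log n .
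\]
Put $R(\lambda):=v^2\tau+v\norm{(I-H_\lambda)\theta}$. Theorem~\ref{thm:acc} and Minkowski's inequality give $\norm{T(\lambda)}_\GG\le CR(\lambda)\log^{5/2}n$.

\emph{Step 3 (all penalties).} Consider the grid $\lambda_0,2\lambda_0,4\lambda_0,\dots$, stopped at the first point that is at least $\mu_1$. It has $O(\log n)$ points. Summing conditional second moments shows that the maximum of $T/R$ over the grid is $O_P(\log^3n)$.

For $\lambda\ge\lambda_0$, let $\lambda'$ be the largest grid point not exceeding $\lambda$. With $\mu_0:=\infty$ and $\mu_{n+1}:=0$,
\[
\pi_l(\lambda)=\int_{\mu_{l+1}}^{\mu_l}\frac{\lambda}{(\mu+\lambda)^2}\,d\mu .
\]
If $\lambda\le2\lambda'$, this gives $\pi_l(\lambda)\le2\pi_l(\lambda')$ for all $l$. Otherwise $\lambda\ge\lambda'\ge\mu_1$. Then $\pi_l(\lambda)\le\pi_l(\lambda')$ for $l\ge1$, and $\pi_0(\lambda)\le1\le2\pi_0(\lambda')$. In both cases $T(\lambda)\le2T(\lambda')$, while $R(\lambda')\le R(\lambda)$. Thus $\sup_{\lambda\ge\lambda_0}T(\lambda)/R(\lambda)=O_P(\log^3n)$.

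Finally, for all $\lambda\ge\lambda_0$,
\[
\norm{(I-H_\lambda)\theta}\le\sqrt{n\Err(H_\lambda y)}+\norm{H_\lambda w}\le\sqrt{n\Err(H_\lambda y)}+\norm{H_{\lambda_0}w}.
\]
The last term is $O_P(v\tau)$, because $\E[\norm{H_{\lambda_0}w}^2\mid\GG]\le v^2\tr H_{\lambda_0}$. Since $\tau=n\lambda_0$, dividing by $n$ completes the proof. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. \emph{Ann. Statist.} 38, 51--82.
\item Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 1864--1903.
\item Beran, R. and D\"umbgen, L. (1998). Modulation of estimators and confidence sets. \emph{Ann. Statist.} 26, 1826--1856.
\item Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. \emph{Ann. Statist.} 34, 202--228.
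\item Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} 113, 1350--1361.
\item Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.} 36, 1584--1610.
\item Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\item Cs\'aji, B. C., Campi, M. C. and Weyer, E. (2015). Sign-perturbed sums: a new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. \emph{IEEE Trans. Signal Process.} 63, 169--181.
\item Cs\'aji, B. C. and Kis, K. B. (2019). Distribution-free uncertainty quantification for kernel methods by gradient perturbations. \emph{Machine Learning} 108, 1677--1699.
\item Dobriban, E., Su, W. J., Yang, Y. and Zhang, Z. (2018). Robust inference under heteroskedasticity via the Hadamard estimator. arXiv:1807.00347.
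\item Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. \emph{Theory Probab. Appl.} 35, 667--679.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.
\item Hartley, H. O., Rao, J. N. K. and Kiefer, G. (1969). Variance estimation with one unit per stratum. \emph{J. Amer. Statist. Assoc.} 64, 841--851.
\item Ji, P. and Nussbaum, M. (2017). Sharp minimax adaptation over Sobolev ellipsoids in nonparametric testing. \emph{Electron. J. Stat.} 11, 4515--4562.
\item Juditsky, A. and Lambert-Lacroix, S. (2003). Nonparametric confidence set estimation. \emph{Math. Methods Statist.} 12, 410--428.
\item Kline, P., Saggio, R. and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.
\item Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17, 1001--1008.
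\item Ni, Y. and Huo, X. (2026). Upper confidence bounds for the prediction error of kernel ridge regression via Gaussian refitting. arXiv:2607.28846.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. \emph{J. Amer. Statist. Assoc.} 65, 161--172.
\item Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34, 229--253.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\item Szentp\'eteri, S. and Cs\'aji, B. C. (2026). Distribution-free confidence ellipsoids for ridge regression with PAC bounds. arXiv:2601.13436.
\item Wainwright, M. J. (2025). Wild refitting for black box prediction. arXiv:2506.21460.
\item Zinovev, R. (2026). Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514.
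\end{list}

\end{document}
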